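# Fastest Routes under a Passive Safety Speed Limit among Stationary Polygonal Obstacles, to $k$ Bits in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

How quickly can a ground robot cross a floor plan while keeping a verified safety margin, and how hard is it to find out? The basic margins of Mitsch, Ghorbal, Vogelbacher and Platzer are quadratic in speed, so they impose a speed limit that depends on clearance. We study this limit in a bounded planar room with stationary polygonal obstacles and Euclidean clearance. The margin may be any polynomial of degree at most two with nonnegative coefficients and a positive linear term.

We prove that the minimum travel time at the speed limit can be computed to $k$ bits in time polynomial in $k$ and the input length. A special case is the high-clearance path problem of Wein, van den Berg and Halperin, for which the published running times we know are exponential in $k$.

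The same bound holds for the rest-to-rest time of a unicycle with bounded acceleration, braking and turn rate and with free end headings. Here we assume that the margin covers the braking distance, that the engine is at least as strong as the brakes, and that the turn rate bound meets an explicit threshold. Under these assumptions, every homotopy class also contains exactly one fastest trip.

## 1 Introduction

A verified safety envelope says which control decisions are allowed and leaves the choice among them to a planner. Mitsch et al. [1] derive such envelopes for ground robots and use them to find the top speed in one door or one corridor. A building has many doors and corridors, and a wide detour may be faster than a narrow shortcut. We ask for the fastest way through the whole floor plan.

One might expect this question to be hard. The robot has a four-dimensional state, and there are exponentially many ways to pass the obstacles. The standard algorithms for such problems sample the state space, so every additional bit of accuracy multiplies their running time.

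The algebraic form of the margins in [1] removes this difficulty. Because their coefficients are nonnegative, travel time is a metric of nonpositive curvature. Because their degree is at most two, even the parabolic edges of the Voronoi diagram are geodesics of that metric. Crossing a given sequence of Voronoi cells is therefore a convex problem. A crossing argument then leaves polynomially many sequences to examine.

For stationary polygonal obstacles and Euclidean clearance, our contributions are:

1. an algorithm that finds a fastest route at the speed limit to $k$ bits, in time polynomial in $k$ and the input length (Theorem 2);
2. the same running time for the rest-to-rest problem, under the actuator conditions (5) below (Theorem 3);
3. under the same conditions, uniqueness of the fastest trip in each homotopy class (Theorem 1).

Running times count bit operations. The proofs are conventional and have not been mechanized.

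## 2 Related Work

The dynamic window approach [2] optimizes locally among velocities that allow a stop. Mitsch et al. [1] verify the margins needed for moving obstacles, delay and uncertainty. They also prove arrival deadlines on straight lanes, but do not optimize routes.

Donald, Xavier, Canny and Reif [3] approximate time-optimal motion under a margin that is affine in speed. For error $\eta$, their algorithm relaxes the margin and takes time polynomial in $1/\eta$. Canny, Rege and Reif [4] solve a planar problem with $L_\infty$ bounds exactly, in exponential time. Shortest paths are NP-hard under a curvature bound in the plane [5] and among polyhedra in space [6].

For the margin $m(s)=s$, travel time is the integral of reciprocal clearance, the cost proposed by Wein, van den Berg and Halperin [7]. They describe its optimal paths near single obstacles and along Voronoi edges. Agarwal, Fox and Salzman [8] find a $(1+\eta)$-approximation in time $O(n^2\eta^{-2}\log(n/\eta))$ and note that NP-hardness is open. This is the best published guarantee we know. We use essentially their refined Voronoi diagram and make the dependence on $1/\eta$ polylogarithmic.

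The same cost defines the quasihyperbolic metric, for which Gao et al. [9] give a grid method. Its nonpositive curvature in the plane is known [10], and Luiro [11] proved that its geodesics are unique in simply connected plane domains. Lemma 1 and Theorem 1 carry these properties over to quadratic margins and to trips from rest.

Our search borrows the propagation of windows from Mitchell, Mount and Papadimitriou [12], the rule of one split per angle from Chen and Han [13], and monotone matrix search [14]. Mitchell and Papadimitriou [15] achieve logarithmic dependence on $1/\eta$ for piecewise constant weights. Our weights vary continuously and are unbounded. Convexity for each fixed sequence of cells does not suffice by itself, since shortest paths in graphs of convex sets are NP-hard [16].

## 3 Preliminaries: Nonpositive Curvature and Real Arithmetic

We use three standard results.

**Fact 1** (Reshetnyak [17]; Cartan–Hadamard, see [18, Chapters II.1, II.2, II.4]). *Let a connected Riemann surface carry a complete length metric $\rho\,|dz|$, where in every chart $\rho$ is positive and continuous and $\log\rho$ is subharmonic. Then its universal cover is a CAT(0) space. In such a space, with distance $\delta$:*

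*(a) Two points are joined by exactly one locally shortest path, and this geodesic is shortest.*

*(b) For constant-speed geodesics $\gamma,\gamma'$, possibly constant, $\delta(\gamma(u),\gamma'(u'))$ is jointly convex in $(u,u')$.*

*(c) If $x$ lies on the geodesic $x_1x_2$ with $\delta(x,x_2)=\lambda\,\delta(x_1,x_2)$, then for all $z$,*
$$\delta(z,x)^2\le\lambda\,\delta(z,x_1)^2+(1-\lambda)\,\delta(z,x_2)^2-\lambda(1-\lambda)\,\delta(x_1,x_2)^2 .$$

Put $\Sigma=\delta(z,x_1)+\delta(z,x_2)$ and $\lambda=\delta(z,x_2)/\Sigma$ in (c). It follows that $z$ is within $\frac12\sqrt{\Sigma^2-\delta(x_1,x_2)^2}$ of the geodesic.

**Fact 2** (Collins; see [19]). *For formulas of real arithmetic in a fixed number of variables, quantifier elimination takes time polynomial in the formula length and the degrees. So does finding sample points and connected components.*

**Fact 3** ([20, Section 4.3]). *Let a convex $\Lambda$-Lipschitz function on a rational box be given by an oracle for approximate values. It can be minimized to within $2^{-q}$ in oracle time polynomial in the encoding length of the box, $\log\Lambda$ and $q$.*

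We write $L$ for the bit length of the input. The symbol $\Lambda$ denotes a computable bound of size $2^{\mathrm{poly}(L)}$, which may change between occurrences. The nonzero algebraic numbers of bounded degree that we derive from the input have absolute values between $1/\Lambda$ and $\Lambda$.

## 4 Robot and Obstacle Model

**Obstacles.** The set $O$ is a union of $n$ closed segments with rational endpoints that meet only at endpoints. Single points are allowed. It includes the boundary of a rectangular room containing everything else. The *clearance* $c(x)$ is the Euclidean distance from $x$ to $O$.

**Margins.** A *margin* is a polynomial with rational coefficients
$$m(s)=m_0+m_1s+m_2s^2,\qquad m_0\ge0,\quad m_1>0,\quad m_2\ge0. \tag{1}$$
For acceleration $A$, braking $b$, reaction time $\varepsilon$ and obstacle speed bound $V$, the passive safety margin of [1] is
$$m(s)=\frac{s^2}{2b}+V\frac sb+\Big(\frac Ab+1\Big)\Big(\frac A2\varepsilon^2+\varepsilon(s+V)\Big). \tag{2}$$
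The static and passive friendly margins of [1], and its three margins for uncertainty, also have the form (1). Taking $V>0$ makes sense among stationary obstacles, since the safety monitor need not know that they will stay put.

The guards in [1] are evaluated in the infinity norm. We use the Euclidean norm, in which that article states its passive safety invariant.

**Routes.** Let $f=m^{-1}$. The speed limit at $x$ is $v(x)=f(c(x))$. From (1),
$$f'\le\frac1{m_1},\qquad 2m_2\,ff'\le1,\qquad \frac{r-m_0}{f(r)}=m_1+m_2f(r). \tag{3}$$
The start $p_0$ and the goal $g$ are distinct rational points of the room in the same component $F$ of $\{c>m_0\}$. The *cost* of a curve is $\int|dx|/v$, the time needed to drive it at the speed limit. Let $D$ be the resulting distance on $F$, and $\tilde D$ the distance on the universal cover $\tilde F$. Unless another metric is named, "shortest" refers to cost.

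**Trips.** The robot has position $p$, speed $s\ge0$ and unit heading $d$. With measurable controls, it follows
$$p'=sd,\qquad s'=a,\qquad d'=\omega d^\perp,\qquad -b\le a\le A,\qquad|\omega|\le\Omega. \tag{4}$$
A *trip* is a solution from rest at $p_0$ to rest at $g$ that satisfies $c(p)\ge m(s)$ at all times. Its initial and final headings are free. This is a continuous-time idealization of the sampled controllers of [1]. Let $T^*$ be the infimum of the durations of trips.

All results about trips assume rational $A,b>0$ and
$$2bm_2\ge1,\qquad A\ge b,\qquad\Omega m_1\ge1. \tag{5}$$
For the margin (2), this says $A\ge b$ and $\Omega\ge b/(V+(A+b)\varepsilon)$. Results about $D$ do not need (5).

## 5 Geometry of Fastest Routes

### 5.1 Driving at the Speed Limit

**Lemma 1** (Nonpositive curvature). *For every nonempty closed set $Z$, the density $1/f(\operatorname{dist}(x,Z))$ satisfies the hypotheses of Fact 1 on each component of $\{\operatorname{dist}(x,Z)>m_0\}$. In particular, $\tilde F$ is CAT(0).*

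*Proof.* The coefficients of $m$ are nonnegative, so $t\mapsto\log m(e^t)$ is increasing and convex. Its inverse $t\mapsto\log f(e^t)$ is therefore concave. Thus $-\log f(|x-o|)$ is a convex function of the harmonic function $\log|x-o|$, and is subharmonic. The supremum over $o\in Z$ is continuous, so it is subharmonic too. By (3), $1/f(r)\ge m_1/(r-m_0)$. Hence curves that approach the boundary or infinity have infinite cost. ∎

### 5.2 Starting and Stopping

**Modeling.** Assume (5). Full acceleration from $p_0$ and full braking into $g$ along straight lines give the speeds and times
$$v_0(x)=\sqrt{2A|x-p_0|},\quad T_0=v_0/A,\qquad v_1(x)=\sqrt{2b|x-g|},\quad T_1=v_1/b.$$
Let $R_i=\{x:m(v_i(x))\le c(x)\}$. Along a ray from $p_0$ or $g$, respectively, $m(v_i)$ has slope greater than one, while $c$ is 1-Lipschitz. So $R_i$ is a compact star-shaped subset of $F$, with interior $\{v_i<v\}$ and boundary $\{v_i=v\}$.

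A *relaxed trip* of duration $T$ is a Lipschitz curve from $p_0$ to $g$ with
$$|p'(t)|\le\min\{At,\ b(T-t),\ v(p(t))\}.$$
Every trip is a relaxed trip, and it stays in $F$ by completeness. We need two special curves.

- The *straight trip* accelerates fully and then brakes fully along the segment $p_0g$. If it respects the margin, it is optimal.
- A *three-phase curve* accelerates straight to some $y\in\partial R_0$, follows a curve at speed $v$ to some $y'\in\partial R_1$, and brakes straight into $g$. In the middle phase $|s'|\le ff'\le b$, so it is a relaxed trip.

**Identification of Fastest Controls.** To compare all trips, let $X=F$. To compare the trips in one homotopy class, let $X=\tilde F$. In that case $p_0,g$ denote the lifts that specify the class, and $R_0,R_1$ denote the lifts around them.

For $x\in X$, let $w(x)$ be the minimum of $v(x)$ and of those $v_i(x)$ for which $x\in R_i$. Locally, $w$ is the minimum of $v$ and some of the $v_i$. Hence $-\log w$ is subharmonic away from $p_0$ and $g$. The metric $|dx|/w$ is complete, so shortest paths exist. Let $\Delta$ be the distance from $p_0$ to $g$ in this metric.

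**Lemma 2** (Trips and shortest paths). *Assume (5). Every relaxed trip in $X$ takes time at least $\Delta$. Those that take time $\Delta$ are exactly the shortest paths of $|dx|/w$, driven at speed $w$. Each of them is a trip, and is either the straight trip or a three-phase curve.*

*Proof.* Let $Q_i=\{x\in R_i:w(x)=v_i(x)\}$. If a point $x$ of the plane lies in both regions, then $p_0$ and $g$ are closer to $x$ than $c(x)-m_0$, so the triangle $p_0xg$ lies in $F$. Consequently, in $X$ the regions are either disjoint or have a union that projects injectively to the plane.

In the first case $Q_i=R_i$. In the second, $Q_0=R_0\cap\{v_0\le v_1\}$, and $\{v_0\le v_1\}$ is a disk or half-plane because $A\ge b$. In both cases $Q_0$ is star-shaped about $p_0$, and the segment from $p_0$ to $y\in Q_0$ has $w$-length $T_0(y)$.

*Lower bound.* A relaxed trip satisfies $T_0(p(t))\le t$ and $T_1(p(t))\le T-t$. Equality forces straight full acceleration or straight full braking, respectively. Let $t_0$ be its last time in $Q_0$, and let $t_1\ge t_0$ be its first time in $Q_1$ from then on. Put $y=p(t_0)$ and $y'=p(t_1)$. Between these times $w=v$.

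If the segment $y'g$ lies in $Q_1$, then
$$\Delta\le T_0(y)+(t_1-t_0)+T_1(y')\le T.$$
Otherwise the segment meets $Q_0$. Let $z\ne y'$ be the point of $Q_0$ on it nearest to $g$. The segment $zg$ lies in $Q_1$, and $v_0(z)=v_1(z)<v_1(y')\le v_0(y')$. Thus
$$\Delta\le T_0(z)+T_1(z)<T_0(y')+T_1(y')\le T.$$
If $T=\Delta$, the first case applies with equality. Both end phases are then straight with speed $w$, and the middle phase has speed at most $w$. So the curve is shortest and has speed $w$ throughout.

*Acceleration.* Conversely, drive a shortest path at speed $s=w$, and define $t_0,t_1,y,y'$ as before. The function $w^2/2$ is locally $A$-Lipschitz, and locally $b$-Lipschitz outside $Q_0$. Hence $s\le At$, which gives $T_0(y)\le t_0$. Minimality gives $t_0\le T_0(y)$. So the robot accelerates fully until $t_0$, and afterwards $|s'|\le b$. The curve is therefore a relaxed trip of duration $\Delta$ with $-b\le s'\le A$. By the equality case, it brakes straight from $t_1$ on.

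*Steering.* Suppose that $w$ is $M$-Lipschitz near an interior point of the path. By Lemma 1's subharmonicity argument and the local form of Fact 1, a short subarc there is the unique shortest path between its ends. Mollify $w$ to smooth functions $w_j$. Driven at speed $w_j$, their geodesics turn at a rate equal in absolute value to the normal derivative of $w_j$, which is at most $M$.

By Arzelà–Ascoli and uniqueness, a subsequence of the $w_j$-shortest paths converges to the subarc, together with their headings. So the heading is $M$-Lipschitz there. In particular, it is continuous at $t_0$ and $t_1$. Between these times we may take $M=1/m_1\le\Omega$. The curve is thus a trip.

If $t_0=t_1$, it is the straight trip. Otherwise continuity of $w$ gives $y\in\partial R_0$ and $y'\in\partial R_1$. ∎

Take $X=F$. If the straight trip violates the margin, Lemma 2 gives
$$T^*=\min_{y\in\partial R_0,\ y'\in\partial R_1}\ T_0(y)+D(y,y')+T_1(y'). \tag{6}$$
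Moreover, $w=v$ along every shortest path between a minimizing pair. Such a path therefore avoids the interiors of $R_0$ and $R_1$.

**Verification.**

**Theorem 1** (Unique fastest trips). *In the model of Section 4, under (5), every homotopy class of curves from $p_0$ to $g$ in $F$ contains exactly one fastest trip.*

*Proof.* By Lemma 2, we must show that $|dx|/w$ has only one shortest path from $p_0$ to $g$ in $\tilde F$. Pass to the double cover of $\tilde F$ branched over these two points. Near $p_0$, the substitution $x=p_0+\zeta^2$ turns the metric into $\sqrt{2/A}\,|d\zeta|$, and similarly near $g$. So Fact 1 applies to the double cover.

Two shortest paths are simple arcs in the topological plane $\tilde F$. Any two such arcs with the same ends are isotopic through arcs with these ends [21, Proposition 2.2]. The isotopy lifts to a homotopy with fixed ends between two shortest paths of the double cover. They coincide by Fact 1(a). ∎

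### 5.3 Voronoi Cells

**Modeling.** A *site* is a segment endpoint or one side of a segment, which we call a wall. The medial axis of $O$ consists of $O(n)$ straight or parabolic *arcs*, each equidistant from two sites. A *spoke* joins a point of the medial axis to one of its nearest obstacle points.

We also choose *doors*. While $O$ together with the chosen doors is disconnected, let $O_1$ be the part of $O$ in one component and $O_2$ the rest. Add a shortest Euclidean segment from $O_1$ to $O_2$. This yields at most $n$ doors. The closed disk with a door as diameter meets $O$ only at the ends of the door. So each door consists of two spokes, and distinct doors are disjoint in $F$.

Cut the arcs at their clearance minima, at door midpoints, and wherever a spoke to a point site is parallel to a coordinate axis. Draw all spokes from all resulting vertices. This takes polynomial time and divides $F$ into $N=O(n)$ *cells*
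$$C=\{(\theta,r):\theta_1\le\theta\le\theta_2,\ \ m_0<r\le\bar r(\theta)\},$$
with $\bar r$ monotone. Here $r$ is the distance to the site of $C$. The coordinate $\theta$ is the position along a wall or the polar angle about a point. In the latter case $\theta_2-\theta_1\le\pi/2$.

The *edges* of a cell are one arc and one or two spokes. Each edge belongs to exactly two cells. Let $D_C(x,y)$ be the least cost of a curve from $x$ to $y$ within $C$.

**Lemma 3** (Cells are convex). *Every edge lifts to a geodesic of $\tilde F$. On every lift of a cell $C$ we have $D_C=\tilde D$. Consequently, $D_C$ is jointly convex on each pair of edges of $C$ parametrized proportionally to cost.*

*Proof.* Spokes are shortest paths, because $c$ is 1-Lipschitz and has unit slope along them.

Near an interior point of an arc, $1/v=\max(\rho_1,\rho_2)$, where $\rho_i=1/f(r_i)$ and $r_i$ is the distance to site $i$. If the arc is a parabola, let site 1 be its focus. Let $\nu$ be the unit normal pointing to side 1. On the arc, $r_1=r_2=r$ and $\partial_\nu r_2=-\partial_\nu r_1=\sigma>0$. Let $r_{\min}$ be the least value of $r$ on the full bisector. Direct calculation gives the following values.

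| Sites | $\sigma^2$ | Euclidean curvature $\kappa$ towards $\nu$ |
|---|---|---|
| wall, wall | constant | $0$ |
| point, point | $r_{\min}^2/r^2$ | $0$ |
| point, wall | $r_{\min}/r$ | $\sigma/(2r)$ |

Let $\lambda$ be a smooth function with values in $[0,1]$. The smooth density $\rho=\rho_1^\lambda\rho_2^{1-\lambda}$ is at most $1/v$, with equality on the arc. The arc is a geodesic of $\rho$ if
$$\kappa=\partial_\nu\log\rho=(2\lambda-1)\,\sigma\,\frac{f'(r)}{f(r)}.$$
For a straight arc take $\lambda=1/2$. For a parabola take
$$2\lambda-1=\frac{s\,m'(s)}{2\,m(s)},\qquad s=f(r_1). \tag{7}$$
The right side lies in $[0,1]$ by (1). So the arc is locally shortest for $\rho$, and hence for $1/v$.

Now take a shortest curve within $C$. It has no corner of $C$ as an interior point, since the corner angles are less than $\pi$ and cutting the corner would save cost. Near any other boundary point, a geodesic between two points of $C$ cannot cross the edge and return, by Fact 1(a). So the curve is locally shortest in $F$, and its lift is a geodesic. Fact 1(b) gives the last claim. ∎

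Fix $\mu\ge1/\Lambda$ so small that $\mu m_2\le m_1^2$ and that $c>m_0+2\mu$ at $p_0$, at $g$ and at every vertex in $F$.

**Lemma 4** (Few cells and bounded depth). *Any two points of $F$ with clearance above $m_0+\mu$ are joined by a shortest path that consists of at most $K=O(n^2)$ pieces, each within one cell. Along it, $c\ge m_0+\mu e^{-2-\pi K}$.*

*Proof.* Consider a door of half-length $r_d>m_0$ between $O_1$ and $O_2$. The open $r_d$-neighborhoods of $O_1$ and $O_2$ are disjoint. Define a function as $(-1)^i\int_{c(x)}^{r_d}dr/f(r)$ on the $i$-th neighborhood and as zero elsewhere. It is 1-Lipschitz for $D$ and measures cost along the door. So doors are shortest paths in $F$. Replacing subpaths door by door, we obtain a shortest path that meets each door in a connected set.

The union of $\{c\le m_0\}$ and the doors is connected. Hence each component $P$ of $F$ minus the doors is simply connected. A cell meets $P$ in a connected set, so a lift of $P$ meets at most one lift of that cell. By Lemma 3, each of the at most $n+1$ parts of the path off the doors meets each cell in a connected set. This gives $K=O(n^2)$.

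On each piece $\theta$ is monotone, because the lines of constant $\theta$ are geodesics. Put $r_0=m_0+\mu$. Suppose that an excursion below clearance $r_0$ has Euclidean length $\ell$ and reaches clearance $r_*$.

Push each point of the excursion up to clearance $r_0$, first along its spoke and then, if necessary, along the medial axis. This map is continuous, since no vertex in $F$ has clearance at most $r_0$. It does not increase the variation of $\theta$ in any cell. The new curve therefore has Euclidean length at most $\ell+\mu K\pi/2$. Minimality yields
$$\frac{\ell}{f(r_0)}+\int_{r_*}^{r_0}\Big(\frac1{f(r)}-\frac1{f(r_0)}\Big)dr\ \le\ \frac{\ell+\mu K\pi/2}{f(r_0)}.$$
By (3), $1/f(r)\ge m_1/(r-m_0)$ and $\mu/f(r_0)\le2m_1$. Hence $\log\big(\mu/(r_*-m_0)\big)\le2+\pi K$. ∎

From now on, edges and the arguments of $D_C$ are *truncated* to $c\ge m_0+\mu2^{-3-5K}$. This level lies below the bound of Lemma 4.

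## 6 Computation of Fastest Routes

### 6.1 Crossing One Cell

Consider a function of boundedly many real variables that is determined by the input. Call it *approximable* if, for every $q$, a formula for a semialgebraic function within $2^{-q}$ of it can be built in time $\mathrm{poly}(L,q)$. The algebraic constants of a cell count as additional variables.

By Fact 2, approximable functions can be evaluated and approximately minimized in polynomial time. Fact 2 also shows that they are closed under boundedly many of the following operations:

- sums, multiplication by $\Lambda$, absolute values, and square roots of nonnegative functions;
- substitution of semialgebraic maps;
- minima and maxima over semialgebraic sets.

All maps and sets used below have descriptions of polynomial size.

**Lemma 5** (Integrals). *Let $Q$ be a quotient of polynomials of bounded degree and polynomial bit length in $s$ and boundedly many parameters. Suppose that, on a semialgebraic domain, $0\le\beta-\alpha\le\Lambda$, $Q\ge0$ on $(\alpha,\beta)$, and $\int_J\sqrt Q\,ds\le\Lambda\sqrt{|J|}$ for all subintervals $J$. Then $\int_\alpha^\beta\sqrt Q\,ds$ is approximable as a function of $\alpha$, $\beta$ and the parameters.*

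*Proof.* Parameters for which $Q$ vanishes identically are trivial. Otherwise cut the interval at the real parts of the zeros of the numerator and denominator. These are boundedly many semialgebraic functions of the parameters. Rescale one part to $[0,1]$, with variable $t$, and drop two end intervals of length $2^{-\mathrm{poly}(L,q)}$. Cover the rest by the intervals $[2^{-j-1},2^{-j}]$ with $j\ge1$ and their mirror images.

The midpoint $t_J$ of such an interval $J$ is at distance at least $\frac32|J|$ from all the zeros. On the disk of radius $|J|$ about $t_J$, the function $\sqrt{Q(t)/Q(t_J)}$ is therefore holomorphic, with modulus between two positive constants. Its Taylor polynomial of degree $i$ has relative error $O(2^{-i})$ on $J$. The Taylor coefficients are rational functions of the parameters and interval ends, computable in polynomial time.

Integrating them approximates the integral by $\sum_J\sqrt{X_J}$, with polynomially many rational functions $0\le X_J\le\Lambda$. We remove the square roots by Newman's construction [22]. Put
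$$P(x)=\prod_{j=0}^{i}(x+2^{-j})^i,\qquad E(x)=x\,\frac{P(x)-P(-x)}{P(x)+P(-x)}.$$
On $[2^{-i},1]$ we have $|P(-x)/P(x)|\le3^{-i}$. On $[0,2^{-i}]$ we have $0\le E(x)\le x$. So $|E(x)-x|\le2^{1-i}$ on $[0,1]$.

Since $E$ is even, $E(\sqrt X)$ is rational in $X$. After scaling, the sum is thus approximated by a single rational function of polynomial degree and bit length in boundedly many variables. ∎

**Lemma 6** (Cell crossings). *Cost along a truncated edge is approximable, and so is $D_C$ on a truncated cell.*

*Proof.* Use the speed $s=f(r)$ as a coordinate. Cost along a spoke is $\int m'(s)\,ds/s$. On an arc of constant clearance, cost is semialgebraic. On any other arc it is $\int m'(s)\,ds/(s\sqrt{1-\sigma^2})$. By the table above, $1-\sigma^2$ is rational in $s$, and is either a positive constant or at least $(r-r_{\min})/r$. So Lemma 5 applies. It also applies to polar angles, through $\arctan t=\int dt/(1+t^2)$.

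*The strip.* Remove the constraint $r\le\bar r(\theta)$ from $C$ to obtain a strip $S$ with density $1/f(r)$. Its metric is $du^2+G^2d\theta^2$. Here $du=m'(s)\,ds/s$, and $G=1/s$ for a wall and $G=m(s)/s$ for a point. By Lemma 1, this metric is CAT(0) when $\theta$ ranges over $\mathbb R$. Clairaut's quantity $G^2\theta'$ is constant on geodesics, so $\theta$ is monotone and $S$ is convex. Write $D_S$ for its distance.

Geodesics of $S$ between points of the truncated cell stay in a box $B$ given by $1/\Lambda\le r-m_0\le\Lambda$. The lower bound follows as in Lemma 4, with $K=1$. For the upper bound, let $r_1-m_0$ be the diameter of the room and put $\beta=(r_1-m_0)/f(r_1)$. Crossing $S$ at level $r_1$ costs at most $\pi\beta$. By (3), climbing from $r_1$ to $r$ costs at least $\beta\log\frac{r-m_0}{r_1-m_0}$.

For $x,y\in B$ whose geodesic stays in a box $B'$, we claim that
$$D_S(x,y)=\min_{s_*}\ \max_\lambda\ \Big(\lambda|\theta_x-\theta_y|+\sum_{z=x,y}\Big|\int_{s_z}^{s_*}\sqrt{1-\lambda^2/G^2}\,du\Big|\Big). \tag{8}$$
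Here $s_*$ ranges over the speeds in $B'$, and $\lambda$ ranges over $[0,G_{\min}]$, where $G_{\min}$ is the minimum of $G$ on the interval spanned by $s_x,s_y,s_*$. The bounds just proved, applied once more, provide one box $B'$ of the same kind for all $x,y\in B$.

At a turning point of $s$ along a unit-speed geodesic, $G$ equals the absolute value of the Clairaut constant, and elsewhere $G$ is larger. Since $G$ is convex in $s$, the coordinate $s$ changes direction at most once. Take $s_*$ there, or at an end if $s$ is monotone. The inequality
$$\sqrt{du^2+G^2d\theta^2}\ \ge\ \lambda|d\theta|+\sqrt{1-\lambda^2/G^2}\,|du|$$
shows that $D_S$ is at least the right side of (8).

Conversely, fix any $s_*$ and run from $s_x$ through $s_*$ to $s_y$ with
$$|d\theta|=\frac{\lambda\,|du|}{G\sqrt{G^2-\lambda^2}}.$$
This gives equality in the last inequality. Increase $\lambda$ from zero until the total change of $\theta$ is $|\theta_x-\theta_y|$. If $\lambda$ reaches $G_{\min}$ first, cover the remainder along a level where $G=G_{\min}$. The resulting curve has exactly the cost in parentheses. This proves (8), so $D_S$ is approximable on $B$ by Lemma 5.

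*The constraint.* For $x,y$ in the truncated cell, let $\tau(x,y)$ be the maximum of $(r-\bar r(\theta))^+$ along their geodesic in $S$. The function $(r-\bar r(\theta))^+$ is semialgebraic in Cartesian coordinates and $\Lambda$-Lipschitz for $D_S$ on $B$. By the consequence of Fact 1(c), for large enough $\Lambda$,
$$\tau(x,y)=\max_{z\in B}\Big((r_z-\bar r(\theta_z))^+-\Lambda\sqrt{D_S(x,z)+D_S(z,y)-D_S(x,y)}\Big).$$
So $\tau$ is approximable.

Suppose that $\tau$ is less than half the minimum of $r-m_0$ on $B$. Lower the geodesic by $\tau$ and reconnect its ends along spokes. This gives a curve in $C$ at extra cost at most $\Lambda\tau$. For larger $\tau$, we have $D_C\le\Lambda\tau$ anyway. Hence $U=D_S+\Lambda\tau$ satisfies $U\ge D_C$, with equality when the geodesic of $S$ stays in $C$.

By Lemma 3, a shortest curve in $C$ meets the arc $e$ of $C$ in a connected set. Its remaining parts are geodesics of $S$. Since $\theta$ and $\bar r$ are monotone, the contact lies on the truncated arc. Therefore
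$$D_C(x,y)=\min\Big\{U(x,y),\ \min_{z,z'\in e}\big(U(x,z)+\mathrm{cost}_e(z,z')+U(z',y)\big)\Big\},$$
which is approximable. ∎

### 6.2 Crossing the Floor Plan

**Modeling.** Parametrize each truncated edge over $[0,1]$, proportionally to cost. By Lemmas 3 and 6, $D_C$ is convex and $\Lambda$-Lipschitz in these parameters, and can be evaluated in polynomial time.

A *chain* with $j$ steps is a sequence $e_0,C_1,e_1,\dots,C_j,e_j$ together with points $x_i\in e_i$. We require that $e_{i-1}\ne e_i$ are edges of $C_i$ and that $C_i\ne C_{i+1}$. Its cost is $\sum_iD_{C_i}(x_{i-1},x_i)$.

A path from $y$ to $y'$ as in Lemma 4 yields a chain as follows. Merge consecutive pieces in the same cell. Insert the cells around a vertex, so that consecutive cells share an edge containing the transition point. If a piece enters and leaves through the same edge, merge it with its two neighbors, which lie in the same cell. By Lemma 3, this costs nothing.

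In the end, either $D(y,y')=D_C(y,y')$ for a single cell, or
$$D(y,y')=D_{C}(y,x_0)+\text{cost of a chain}+D_{C'}(x_j,y') \tag{9}$$
for cells $C\ni y$ and $C'\ni y'$ with edges $e_0$ and $e_j$, respectively. The chain has at most $J=O(n^3)$ steps, and all $x_i$ lie on the original path.

**Identification of Relevant Chains.** Let $\phi$ be a convex function on $e_0$. A *window* is a sequence of edges and cells as above, with closed rational intervals $I_i\subseteq e_i$. Its value $H(x)$ at $x\in I_j$ is the minimum of $\phi(x_0)$ plus cost, over chains with $x_i\in I_i$ and $x_j=x$.

A *port* is an edge together with one of its two cells, the one to be entered next. For a window at the port $(e_j,C)$, put
$$H^C(z)=\min_{x\in I_j}\big(H(x)+D_C(x,z)\big).$$
Evaluating $H^C$ is a convex problem on a box, so Fact 3 applies.

Consider windows entering $C$ whose last intervals have disjoint interiors. Number them counterclockwise along a part of $\partial C$. Order the points of the remaining boundary clockwise, starting next to the first window. Then
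$$H_i^C-H_l^C\ \text{ is nondecreasing whenever } i<l. \tag{10}$$
Indeed, let $z$ precede $z'$. The optimal curves in $C$ from window $i$ to $z'$ and from window $l$ to $z$ must meet. Exchanging their tails gives $H_i^C(z)+H_l^C(z')\le H_i^C(z')+H_l^C(z)$.

Call a window *$\eta$-best* at $z$ if its value $H^C(z)$ is within $\eta$ of the least one among the windows being compared. Suppose that window $i$ is $\eta$-best at $z$. By (10), we lose at most $\eta$ by discarding the higher indices before $z$ and the lower indices after $z$. Algorithm 1 uses only this rule, so it never has to resolve a tie.

> **Algorithm 1: One round of propagation**
>
> 1. *Split.* Consider each port $(e,C)$ that has windows. If $C$ has one further edge, send all the windows to it. If it has two further edges $Z_1,Z_2$, in clockwise order, find an $\eta$-best window $i$ at the last point of $Z_1$. Send the indices $\le i$ to $Z_1$ and the indices $\ge i$ to $Z_2$.
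> 2. *Merge.* For each cell $C$ and each edge $Z$ of $C$, number all windows sent to $Z$ as in (10). Find an $\eta$-best window $i$ at the midpoint of $Z$. Recurse on the first half with the indices $\le i$ and on the second half with the indices $\ge i$. Stop when one index remains or the interval is shorter than $\eta/\Lambda$. Assign the interval to a window that is $\eta$-best at its midpoint.
> 3. *Extend.* Extend each window by $C$, $Z$ and the union of its assigned intervals, if there are any. Place it at the port of $Z$ that faces away from $C$.

**Verification.**

**Lemma 7** (Best chain). *Let $\phi$ and $\psi$ be convex, $\Lambda$-Lipschitz functions on two edges that can be evaluated in polynomial time. Among the chains between these edges with at most $J$ steps, if there are any, one that minimizes $\phi(x_0)+\mathrm{cost}+\psi(x_j)$ to within $2^{-q}$ can be found in time $\mathrm{poly}(L,q)$.*

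*Proof.* Start with one window covering $e_0$ at each of its two ports, and run $J$ rounds.

The indices assigned in a merge are nondecreasing along $Z$. So each window receives at most one interval, and these intervals cover $Z$ with disjoint interiors. This maintains the hypothesis of (10). A merge does not increase the number of windows, and a split duplicates one window per port. After $j$ rounds there are thus at most $2+3Nj$ windows.

The recursion has depth $O(\log(\Lambda/\eta))$, which also bounds the bit lengths of the intervals. At each depth, the index ranges overlap only in their ends. So fewer calls continue than there are windows, and each round takes time polynomial in $L$ and $\log(1/\eta)$.

At any target point, one round loses at most $\eta'=O(\eta\log(\Lambda/\eta))$. By induction, for every chain with $j$ steps, some window of round $j$ at the same port contains $x_j$ and has value at most $\phi(x_0)+\mathrm{cost}+j\eta'$ there.

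Finally, apply Fact 3 to $H+\psi$ for every window on the target edge in every round. Each result is an actual chain. Choose $\eta=2^{-\mathrm{poly}(L,q)}$ with $J\eta'<2^{-q-1}$ and return the best result. ∎

**Theorem 2** (Fastest routes). *For the obstacles of Section 4 and any margin (1), the minimum travel time $D(p_0,g)$ at the speed limit can be computed to within $2^{-k}$ in time $\mathrm{poly}(L,k)$. The algorithm also returns waypoints and cells. Joining consecutive waypoints by shortest curves within these cells costs at most $D(p_0,g)+2^{-k}$.*

*Proof.* Consider all cells $C\ni p_0$ and $C'\ni g$ and all pairs of their edges. Apply Lemma 7 to $\phi=D_C(p_0,\cdot)$ and $\psi=D_{C'}(\cdot,g)$, which are convex by Lemma 3 and Fact 1(b). Also evaluate $D_C(p_0,g)$ for every common cell. Each candidate is the cost of a curve in $F$. By (9), the best one is optimal up to the chosen accuracy. ∎

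**Corollary 1** (High-clearance paths). *In a bounded polygonal domain with rational data, the minimum of $\int|dx|/c(x)$ between two points can be approximated within a factor $1+\eta$ in time $\mathrm{poly}(L,\log(1/\eta))$.*

*Proof.* Take $m(s)=s$ and note that $D(p_0,g)\ge1/\Lambda$. ∎

### 6.3 Reaching the Goal from Rest

**Modeling.** Assume (5). It remains to minimize (6). The curves $\partial R_i$ need not be geodesics, so they cannot serve as edges. We absorb the first and last phase into $\phi$ and $\psi$ instead.

Every $y\in\partial R_0$ satisfies $c(y)-m_0\ge|y-p_0|\ge c(p_0)-c(y)$, and hence $c(y)>m_0+\mu$. The same holds on $\partial R_1$. So Lemma 4 and (9) apply to these points.

Choose a cell $C$, a component $\Gamma$ of $\partial R_0\cap C$, a truncated edge $e$ of $C$, and a component $I$ of $e\setminus\operatorname{int}R_0$. By Fact 2, all such choices can be listed in polynomial time. Let $u$ measure cost along $e$, and define for $x\in e$
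$$h(x)=\min_{y\in\Gamma}\big(T_0(y)+D_C(y,x)\big),$$
$$\phi(x)=\min_{x_1,x_2\in I,\ 0\le\lambda\le1}\Big(\lambda h(x_1)+(1-\lambda)h(x_2)+\big|\lambda u(x_1)+(1-\lambda)u(x_2)-u(x)\big|\Big).$$
Both functions are approximable. Since $h$ is 1-Lipschitz in $u$, the function $\phi$ is the lower convex envelope of $h$ on $I$, continued from the ends of $I$ with unit slope. Thus $\phi$ is convex, with $\phi\le h$ on $I$ and $\phi\ge h$ elsewhere.

**Identification of a Sound Convex Bound.** The envelope might seem to promise arrival times that no curve achieves. Nonpositive curvature rules this out. Fix a lift of $R_0$, and lift $C$ so that it contains the corresponding lift of $\Gamma$. On $\tilde F$ put
$$\Psi_0(x)=\min_{y\in\partial R_0}\big(T_0(y)+\tilde D(y,x)\big).$$
Then $\Psi_0\le h$ on $e$.

**Lemma 8** (The envelope is sound). *On $e$ we have $\Psi_0^2+\big((h-\phi)^+\big)^2\le\phi^2$.*

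*Proof.* Outside $I$, this follows from $\Psi_0\le h\le\phi$.

Let $w_0$ equal $v_0$ on the lifted region $R_0$ and $v$ elsewhere on $\tilde F$. Outside the interior of $R_0$, the function $\Psi_0$ is the distance from $p_0$ in the metric $|dx|/w_0$. For one inequality, cut a curve at its first point on $\partial R_0$. For the other, accelerate to a minimizing $y$ and continue at speed $v$ along a geodesic to $x$. The speed never exceeds $At$. So at the last time $t$ in $R_0$, the position $z$ satisfies $T_0(z)\le t$, and afterwards $w_0=v$.

As in Theorem 1, Fact 1 applies to the double cover branched over $p_0$. This cover is simply connected and hence CAT(0). The interval $I$ lifts to a geodesic there, because $1/w_0\ge1/v$ with equality on $I$.

For $x\in I$, choose $x_1,x_2,\lambda$ with $u(x)=\lambda u(x_1)+(1-\lambda)u(x_2)$ and $\phi(x)=\lambda h(x_1)+(1-\lambda)h(x_2)$. Put $\ell=|u(x_1)-u(x_2)|$ and $\chi=h(x_2)-h(x_1)$. Fact 1(c) and $\Psi_0\le h$ give
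$$\Psi_0(x)^2\le\phi(x)^2-\lambda(1-\lambda)(\ell^2-\chi^2).$$
The Lipschitz bound on $h$ gives
$$0\le h(x)-\phi(x)\le\min\{(1-\lambda)(\ell-\chi),\ \lambda(\ell+\chi)\}.$$
Multiplying the two upper bounds proves the claim. ∎

Define $\psi$ and $\Psi_1$ in the same way at the goal. The proof of Lemma 8 applies in reversed time, with $b$ in place of $A$.

**Verification.**

**Theorem 3** (Fastest trips). *In the model of Section 4, under (5), the minimum rest-to-rest time $T^*$ can be computed to within $2^{-k}$ in time $\mathrm{poly}(L,k)$. The algorithm returns either the straight trip or waypoints for a three-phase curve of duration at most $T^*+2^{-k}$. This curve respects the margin and the acceleration bounds, but may have corners. The unique fastest trip in its homotopy class is no slower.*

*Proof.* Test the straight trip by Fact 2. If it violates the margin, form two kinds of candidates, each to accuracy $\eta$.

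- For every cell $C$, minimize $T_0(y)+D_C(y,y')+T_1(y')$ over $y\in\partial R_0\cap C$ and $y'\in\partial R_1\cap C$.
- For every pair $\phi,\psi$ constructed above, apply Lemma 7.

Take a minimizing pair in (6). Either it gives a candidate of the first kind, or it gives a chain as in (9). That chain's points avoid the interiors of $R_0$ and $R_1$. So for a suitable choice of $\phi$,
$$\phi(x_0)\le h(x_0)\le T_0(y)+D_C(y,x_0),$$
and likewise for $\psi$. The best candidate therefore has value at most $T^*+O(\eta)$. If it is of the first kind, it is the required curve.

Otherwise (6) and Lemma 8 show that its chain satisfies
$$T^*\le\Psi_0(x_0)+\mathrm{cost}+\Psi_1(x_j)\le\phi(x_0)+\mathrm{cost}+\psi(x_j)\le T^*+O(\eta).$$
Hence $\phi(x_0)-\Psi_0(x_0)=O(\eta)$. Lemma 8 now gives $h(x_0)\le\phi(x_0)+\Lambda\sqrt\eta$.

Compute an approximate minimizer $y\in\Gamma$ in the definition of $h(x_0)$, and likewise $y'$ at the goal. Together with the chain, they define a three-phase curve of duration between $T^*$ and $T^*+\Lambda\sqrt\eta$. Take $\eta=2^{-2k-\mathrm{poly}(L)}$. The last claim follows from Lemma 2 and Theorem 1. ∎

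## 7 Interpretation of the Results

**Actuator conditions.** The table evaluates (5) for the five passive safety configurations of [1], in SI units.

| $A$ | $b$ | $V$ | $\varepsilon$ | Sufficient turn rate $\Omega$ |
|---|---|---|---|---|
| 1 | 1 | 1 | 0.05 | 0.91 |
| 0.5 | 0.5 | 0.5 | 0.025 | 0.96 |
| 2 | 2 | 2 | 0.1 | 0.84 |
| 1 | 2 | 1 | 0.05 | not covered, since $A<b$ |
| 2 | 1 | 2 | 0.05 | 0.47 |

One radian per second suffices in four of the five cases. Static safety has $V=0$ and is more demanding: the first row would then need 10 radians per second.

**The degree of the margin.** Equation (7) uses $sm'(s)\le2m(s)$. Where this fails, as it does for a cubic margin at high speed, moving a parabolic arc towards its focus lowers the cost to first order. The quadratic growth of braking distance is thus the borderline case for Lemma 3.

**The choice of norm.** With infinity-norm clearance, fastest routes need not be unique in their class. Put a point obstacle at the center of a large square room, and choose two points near it on the same diagonal ray. Bending their connecting segment off the diagonal raises the speed limit to first order and adds length only to second order. So a fastest route in that class leaves the diagonal, and its mirror image is a second one.

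**Hardness.** Unless P = NP, Corollary 1 excludes any NP-hardness proof for the problem of [7, 8] that separates positive from negative instances by a gap of $2^{-\mathrm{poly}(L)}$. Path-encoding reductions such as [6] are of this kind. We do not decide exact comparison of the optimum with a given rational number.

## 8 Conclusion and Future Work

Among stationary polygonal obstacles in the plane, a quadratic Euclidean safety margin makes the fastest route computable to any number of bits in polynomial time. Under the actuator conditions (5), the same holds for the rest-to-rest time, and each way of passing the obstacles has exactly one fastest trip.

The polynomials are large and we have not implemented the algorithm. A practical version would need a direct solver for crossing a cell. The complexity remains open for $A<b$, for slower steering, for prescribed end headings, and for the infinity-norm and orientation-dependent guards of [1].

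## References

1. S. Mitsch, K. Ghorbal, D. Vogelbacher, A. Platzer. Formal verification of obstacle avoidance and navigation of ground robots. *Int. J. Robotics Research* 36(12), 2017. arXiv:1605.00604.
2. D. Fox, W. Burgard, S. Thrun. The dynamic window approach to collision avoidance. *IEEE Robotics & Automation Magazine* 4, 1997.
3. B. Donald, P. Xavier, J. Canny, J. Reif. Kinodynamic motion planning. *J. ACM* 40, 1993.
4. J. Canny, A. Rege, J. Reif. An exact algorithm for kinodynamic planning in the plane. *Discrete Comput. Geom.* 6, 1991.
5. J. Reif, H. Wang. The complexity of the two dimensional curvature-constrained shortest-path problem. *WAFR*, 1998.
6. J. Canny, J. Reif. New lower bound techniques for robot motion planning problems. *FOCS*, 1987.
7. R. Wein, J. van den Berg, D. Halperin. Planning high-quality paths and corridors amidst obstacles. *Int. J. Robotics Research* 27, 2008.
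8. P. K. Agarwal, K. Fox, O. Salzman. An efficient algorithm for computing high-quality paths amid polygonal obstacles. *ACM Trans. Algorithms* 14, 2018. arXiv:1706.02939.
9. S. Gao, A. Hakanen, A. Rasila, M. Vuorinen. Shortest paths in planar domains with hyperbolic type metrics. arXiv:2512.17211, 2025.
10. G. J. Martin, B. G. Osgood. The quasihyperbolic metric and associated estimates on the hyperbolic metric. *J. Analyse Math.* 47, 1986.
11. H. Luiro. On the uniqueness of quasihyperbolic geodesics. arXiv:1504.01981, 2015.
12. J. S. B. Mitchell, D. M. Mount, C. H. Papadimitriou. The discrete geodesic problem. *SIAM J. Comput.* 16, 1987.
13. J. Chen, Y. Han. Shortest paths on a polyhedron. *SoCG*, 1990.
14. A. Aggarwal, M. Klawe, S. Moran, P. Shor, R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica* 2, 1987.
15. J. S. B. Mitchell, C. H. Papadimitriou. The weighted region problem. *J. ACM* 38, 1991.
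16. T. Marcucci, J. Umenberger, P. Parrilo, R. Tedrake. Shortest paths in graphs of convex sets. *SIAM J. Optim.* 34, 2024.
17. Yu. G. Reshetnyak. Two-dimensional manifolds of bounded curvature. In *Geometry IV*, Springer, 1993.
18. M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature.* Springer, 1999.
19. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry.* 2nd ed., Springer, 2006.
20. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
21. B. Farb, D. Margalit. *A Primer on Mapping Class Groups.* Princeton University Press, 2012.
22. D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.
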